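\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Global Convergence of Three-layer Mean Field Networks\\
without a Convergence Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham and Nguyen proved that the mean field limit of a three-layer network reaches
the global optimum of the population risk, provided that its weights converge in a
prescribed mode. This hypothesis concerns the unknown trajectory, and it fails
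whenever the optimal risk is not attained. Their theorem gives no rate.

We prove a global convergence guarantee that assumes nothing about the trajectory.
It holds for every data distribution with bounded inputs and every smooth convex
loss with finite initial risk, and it comes with an explicit, though very slow,
rate. Labels may be noisy, both activations may be $\tanh$, the first layer may be
Gaussian at initialization, and all layers are trained simultaneously without
regularization. In exchange we make two explicit choices that do not depend on the
data. The first is a learning rate schedule, such as
$((1+t)^{-4},\,1,\,1+(1+t)^{-1})$ for the three layers. The second is a bounded
i.i.d.\ initialization of the output weights that spreads mass over all small
scales. The proof shows that neurons with tiny output weights form a reserve that
is never exhausted, and that their successive escapes from the origin rule out a
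suboptimal plateau. An example shows that the conclusion can fail without such
neurons.
\end{abstract}

\section{Introduction}

Under the mean field (MF) scaling, the training of a wide neural network is
described by a nonlinear limiting dynamics \cite{mei,cb,rve,ss}. For two-layer
networks trained without noise, Chizat and Bach \cite{cb} showed under suitable
conditions that if this dynamics converges, then its limit is a global minimizer.
Pham and Nguyen \cite{pn} constructed the MF limit of three-layer networks and
proved a theorem of the same kind \cite[Theorem 8]{pn}.

Their theorem rests on a convergence mode assumption \cite[Assumption 3.2]{pn}. The
weights of all three layers must converge, and the velocity of the second layer
must tend to zero uniformly over the neurons of the first. Neither condition can be
checked before training. The conditions also force the limiting weights to be an
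exact minimizer, which excludes, for instance, the logistic loss with noiseless
labels. The authors regard the assumption as unlikely to be removable, and they
pose a quantitative guarantee as an open problem.

We obtain a guarantee that needs no convergence assumption and is quantitative, for
an explicit class of schedules and i.i.d.\ initializations within their model. Two
things can go wrong when the weights are free to diverge or oscillate. The first
layer may lose its diversity, and we prevent this by letting its learning rate
decay. The second layer may saturate, so that its gradient vanishes far from the
optimum. This second obstacle is present even if the first layer is frozen (Remark
\ref{rem:necessary}), and most of our work goes into it. We recall the model in
Section \ref{sec:setup} and then argue in two steps.

\paragraph*{Step 1 (Theorem \ref{thm:stationarity} in Section \ref{sec:stationarity}):}
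We show that at some time before $t$, the residual is nearly orthogonal both to the
current predictor and to the features of the \emph{first} layer. The error is
$O((\log\log t)^{-1/4})$ and does not depend on the dimension. The quantity we
bound, unlike the gradient, is not damped by saturation of the second layer.
This step uses neither convexity nor universal approximation.

\paragraph*{Step 2 (Theorem \ref{thm:global} in Section \ref{sec:global}):}
We show that the first layer keeps its universal approximation property uniformly
in time. With Step 1, this yields convergence of the risk to its infimum over all
measurable functions, along with a finite-time bound.

\medskip
The conclusion transfers to wide networks trained by stochastic gradient descent
(SGD), as stated in Corollary \ref{cor:sgd}. Our hypotheses exclude the constant
schedule used in \cite[Theorem 8]{pn}, so that theorem is not a special case of
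ours. Section \ref{sec:discussion} compares the two. All proofs are in the
appendices.

\paragraph*{Notations.}
The assumptions involve one constant $K_0\ge3$. We write $K$ for positive constants
that depend only on $K_0$ and may differ between occurrences. The symbol $\E$
denotes expectation over the data unless stated otherwise.

\section{Three-layer neural networks and the mean field limit}\label{sec:setup}

\subsection{Three-layer neural network}

As in \cite{pn}, the network with widths $n_1,n_2$ maps $x\in\R^d$ to
\begin{equation}\label{eq:nn}
\hat{\mathbf y}(x;\mathbf W)=\varphi_3\bigg(\frac1{n_2}\sum_{j_2=1}^{n_2}
\mathbf w_3(j_2)\,\varphi_2\bigg(\frac1{n_1}\sum_{j_1=1}^{n_1}
\mathbf w_2(j_1,j_2)\,\varphi_1\big(\ip{\mathbf w_1(j_1)}{x}\big)\bigg)\bigg).
\end{equation}
At iteration $k$, SGD draws a new sample $(X,Y)\sim\mathcal P$ and takes a gradient
step on $\mathcal L(Y,\hat{\mathbf y}(X;\mathbf W(k)))$. The step sizes of the three
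layers are $\epsilon n_1\xi_1(k\epsilon)$, $\epsilon n_1n_2\xi_2(k\epsilon)$ and
$\epsilon n_2\xi_3(k\epsilon)$, where the functions $\xi_i\ge0$ are the schedules.
The initial weights are independent, with law $\rho^i$ in layer $i$. Throughout,
$\rho^2$ and $\rho^3$ are supported in $[-K_0,K_0]$, and $\rho^2$ has mean zero.

We absorb the last activation into the loss. For measurable $h:\R^d\to\R$, put
\[
\ell(y,z)=\mathcal L(y,\varphi_3(z)),\qquad
\mathcal R[h]=\E[\ell(Y,h(X))],\qquad \mathcal R^*=\inf_h\mathcal R[h].
\]
When $\varphi_3$ is the identity, $\mathcal R^*$ is the Bayes risk.

\subsection{Mean field limit}

With i.i.d.\ initialization, a neuron can be labelled by its initial weight:
$u\in\R^d$ in the first layer, and the output weight $\alpha\in[-K_0,K_0]$ in the
second. The state consists of functions $w_1(t,u)$, $w_2(t,u,\alpha)$ and
$w_3(t,\alpha)$. Define
\begin{align*}
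H_2(t,x,\alpha)&=\int w_2(t,u,\alpha)\,\varphi_1(\ip{w_1(t,u)}{x})\,\rho^1(du),
& r_t&=\partial_2\ell(Y,f_t(X)),\\
f_t(x)&=\int w_3(t,\alpha)\,\varphi_2(H_2(t,x,\alpha))\,\rho^3(d\alpha),
& \Delta_t(\alpha)&=r_t\,w_3(t,\alpha)\,\varphi_2'(H_2(t,X,\alpha)).
\end{align*}
We call $r_t$ the residual. The MF ODEs are
\begin{equation}\label{eq:mf}
\begin{aligned}
\partial_tw_3(t,\alpha)&=-\xi_3(t)\,\E[r_t\,\varphi_2(H_2(t,X,\alpha))],\\
\partial_tw_2(t,u,\alpha)&=-\xi_2(t)\,\E[\Delta_t(\alpha)\,\varphi_1(\ip{w_1(t,u)}{X})],\\
\partial_tw_1(t,u)&=-\xi_1(t)\int w_2(t,u,\alpha)\,
\E[\Delta_t(\alpha)\,\varphi_1'(\ip{w_1(t,u)}{X})X]\,\rho^3(d\alpha),
\end{aligned}
\end{equation}
started from $(w_1,w_2,w_3)=(u,0,\alpha)$. Here $w_2$ is the displacement of a
second-layer weight, whose centered initial value averages out. This is the MF
limit of \cite{pn}, as we verify in Appendix \ref{app:sgd}. Its risk is
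$R(t)=\mathcal R[f_t]$.

\begin{assumption}[Regularity]\label{as:reg}
The functions $\varphi_1,\varphi_2,\varphi_1',\varphi_2',\xi_1,\xi_2,\xi_3$ are
$K_0$-bounded and $K_0$-Lipschitz. Moreover $\varphi_2(0)=0$,
$|\varphi_2'(0)|\ge1/K_0$, and $|X|\le K_0$ almost surely. The loss $\ell$ is
non-negative, $\partial_2\ell$ is $K_0$-Lipschitz in its second variable, and
$\E[\ell(Y,0)]\le K_0$.
\end{assumption}

This allows $\varphi_1=\varphi_2=\tanh$ with the squared, Huber or logistic loss.

\begin{thm}\label{thm:existence}
Under Assumption \ref{as:reg}, the system \eqref{eq:mf} has a unique solution on
$[0,\infty)$ for which $(w_1-u,w_2,w_3)$ is a $C^1$ curve of bounded continuous
functions. The risk $R$ is non-increasing.
\end{thm}

\section{Escape from saturation}\label{sec:stationarity}

\subsection{Small output weights and the schedules}

\begin{assumption}[Initialization of the third layer]\label{as:init}
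For every $s\ge K_0$,
\[
\rho^3\big(\{\alpha:\ e^{-s-1}<|\alpha|\le e^{-s}\}\big)\ge\frac1{K_0\,s\log^2s}.
\]
\end{assumption}

An example is the law of $\pm\exp(-e^{C})$ with $C$ standard Cauchy, which is
supported in $[-1,1]$. Any mixture that gives this law a positive weight is also an
example. So every bounded law can be made to satisfy the assumption, for some
$K_0$, by an arbitrarily small change in total variation.

\begin{assumption}[Schedules]\label{as:sched}
We have $\int_0^\infty(1+t)^2\xi_1(t)\,dt\le K_0$ and $\xi_2=1$. The schedule $\xi_3$
is $C^1$ and non-increasing, $\xi_3\ge1/K_0$, and $-\xi_3'(t)\ge t^{-K_0}$ for
$t\ge K_0$.
\end{assumption}

One may take $\xi_1(t)=(1+t)^{-p}$ with $p>3$, and $\xi_3(t)=1+(1+t)^{-1}$. By
enlarging $K_0$, one may also keep all three schedules equal to $1$ on an initial
interval of any length.

\subsection{Main result: approximate orthogonality of the residual}

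Define $g_t\in L^2(\rho^1)$ and $\Gamma(t)\ge0$ by
\[
g_t(u)=-\varphi_2'(0)\,\E[r_t\,\varphi_1(\ip{w_1(t,u)}{X})],\qquad
\Gamma(t)=\|g_t\|_{L^2(\rho^1)}+\big|\E[r_tf_t(X)]\big|.
\]

\begin{thm}\label{thm:stationarity}
Under Assumptions \ref{as:reg}, \ref{as:init} and \ref{as:sched}, for all $t\ge16$,
\[
\min_{s\le t}\Gamma(s)\le K(\log\log t)^{-1/4}.
\]
\end{thm}

Compare $g_t$ with $\partial_tw_2$ in \eqref{eq:mf}. The latter contains the factor
$w_3\varphi_2'(H_2)$, which may vanish or oscillate rapidly in $x$ as $t\to\infty$.
The usual energy bound on $\partial_tw_2$ therefore does not control $g_t$.

\section{Convergence to global optima}\label{sec:global}

\subsection{Main result: global convergence}

We keep the two parts of \cite[Assumption 3]{pn} that do not refer to the
trajectory.

\begin{assumption}[Support and universal approximation]\label{as:univ}
The law $\rho^1$ has full support, and the functions $\varphi_1(\ip u\cdot)$,
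$u\in\R^d$, span a dense subspace of $L^2(\mathcal P_X)$.
\end{assumption}

For $B\ge1$, let $\mathcal F_B$ be the set of functions
$h=\int\varphi_1(\ip u\cdot)\,\nu(du)$, where $\nu$ is a signed measure on
$\{|u|\le B\}$ of total variation at most $B$. For $\zeta>0$, put
\[
m(B,\zeta)=\inf_{|u|\le B}\rho^1(\{u':|u'-u|\le\zeta\}),\qquad
\mathsf{err}_B(t)=KB\inf_{\zeta>0}\bigg(\zeta+
\frac{(\log\log t)^{-1/4}}{\sqrt{m(B+K,\zeta)}}\bigg),
\]
with $K$ sufficiently large. Full support and compactness give $m>0$, so
$\mathsf{err}_B(t)\to0$ as $t\to\infty$.

\begin{thm}\label{thm:global}
Let Assumptions \ref{as:reg}--\ref{as:univ} hold. The following bounds are valid for
all $t\ge16$ and $B\ge1$.
\begin{itemize}
\item Case 1 (convex loss): If $\ell$ is convex in its second variable, then
\[
R(t)\le\inf_{h\in\mathcal F_B}\mathcal R[h]+\mathsf{err}_B(t),
\qquad\text{and}\qquad\lim_{t\to\infty}R(t)=\mathcal R^*.
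\]
\item Case 2 (possibly non-convex loss): Suppose that for some
$f^*\in L^2(\mathcal P_X)$, almost surely,
$\ell(Y,z)\le K_0\,(z-f^*(X))\,\partial_2\ell(Y,z)$ for all $z\in\R$. Then
\[
R(t)\le K\inf_{h\in\mathcal F_B}\|h-f^*\|_{L^2(\mathcal P_X)}+\mathsf{err}_B(t),
\qquad\text{and}\qquad\lim_{t\to\infty}R(t)=0=\mathcal R^*.
\]
\end{itemize}
\end{thm}

The weights need not converge or stay bounded, and $\mathcal R^*$ need not be
attained. In Case 1 there is no condition on the label noise or on the regularity
of the target. If $\rho^1$ is standard Gaussian and $\mathcal F_B$ contains a
minimizer of $\mathcal R$ (in Case 2, the function $f^*$), then
$m(B+K,\zeta)\ge c\,\zeta^d$ for $\zeta\le1$ and some $c>0$, and the theorem gives
\[
R(t)-\mathcal R^*=O\big((\log\log t)^{-1/(2d+4)}\big).
\]

\begin{rem}\label{rem:necessary}
Assumption \ref{as:init} cannot be deleted. Appendix \ref{app:example} gives a
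$\tanh$ network with initial output weights $\pm1$, and a distribution on two data
points, for which all other hypotheses of Case 1 hold and
$\lim_tR(t)>\mathcal R^*$. The first layer is frozen in that example.
\end{rem}

\begin{cor}\label{cor:sgd}
In either case of Theorem \ref{thm:global}, assume also the remaining regularity
conditions of \cite{pn}: $\varphi_3'$ is bounded and Lipschitz, $\varphi_2'$ and
$\varphi_3'$ never vanish, and $\partial_2\mathcal L$ is bounded and uniformly
Lipschitz in its second variable. Then the network \eqref{eq:nn} trained by SGD
satisfies
\[
\lim_{t\to\infty}\ \lim_{n_1,n_2,\epsilon}\
\E\big[\mathcal L\big(Y,\hat{\mathbf y}(X;\mathbf W(\lfloor t/\epsilon\rfloor))\big)\big]
=\mathcal R^*.
\]
The inner limit is in probability, as $\epsilon\to0$ and $n_1,n_2\to\infty$ with
$\log\max\{n_1,n_2\}=o(\min\{n_1,n_2\})$.
\end{cor}

\subsection{High-level idea of the proof}

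Suppose that $\Gamma$ stays bounded below. We aim to show that the risk would then
have to decrease by an infinite amount.

A second-layer neuron is a pair $(a,v)$, consisting of its output weight and its
incoming weights. The origin is an equilibrium, and it is unstable when $g_t\ne0$.
A neuron that starts at distance $e^{-s}$ needs a time at least of order $s$ to
leave it. By Assumption \ref{as:init}, at time $T$ we may thus hope to find a mass
$1/(T\log T)$ of neurons that are within a time $O(\log T)$ of leaving.

We cannot follow these neurons forever, since the residual may change and drive
them into saturation. We follow them through one window of length about $\log T$.
If the residual is nearly constant on the window, they leave the origin, and their
output weights then move at a speed bounded below. The risk drops by order $1/T$ on
such a window. If half of the windows in $[T,2T]$ are of this kind, it drops by order
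$1/\log T$. If not, the weights must have travelled a distance of order
$\sqrt{T/\log T}$. Since $\sum_k1/\log2^k=\infty$, the energy identity and Hardy's
inequality show that these alternatives cannot cover all the scales $T=2^k$.

The delicate point is to find the neurons. The linearized flow need not grow
monotonically, so a neuron that is small now may have been large earlier, and may
now lie on a stable direction. The decrease of $\xi_3$ prevents this. It makes the
imbalance $a^2/\xi_3-\|v\|^2$ increase along the linearized flow, at a rate
proportional to $a^2$. As a result, the linearized solution never falls below its
past maximum by more than a polynomial factor, and it stays well inside an
invariant cone.

\section{Discussion}\label{sec:discussion}

Several guarantees for multilayer MF networks share the conditional form of
\cite{pn}. Nguyen and Pham \cite{np} treat any depth with correlated
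initializations, and give variants under Morse--Sard conditions. Wu, Kungurtsev and
Mondelli \cite{wkm} treat the heavy ball method for three layers. These results
assume that the dynamics converges, as does the recent work of Petit, Poon and
Peyr\'e \cite{ppp} on shallow models. The closest quantitative result is due to
Chen, Vanden-Eijnden and Bruna \cite{cvb}. They obtain a linear rate for three-layer
networks with an untrained first layer, for the squared loss on a finite training
set, by keeping a finite kernel matrix positive definite. Our rate is far slower,
but it applies to the population risk, where no such spectral gap is available. We
know of no earlier guarantee for the model of \cite{pn} that covers arbitrary data
with bounded inputs and assumes nothing about the trajectory.

Some of our ingredients are known. The surjectivity in Lemma \ref{lem:first} is a
uniform-in-time version of the topological argument of \cite{pn}. Following a
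neuron whose output weight grows linearly is the escape argument of \cite{cb}, where
the residual is assumed to converge. The use of the energy to bound the growth of
the weights, and of convexity to bypass their convergence, appears in the work of
Wojtowytsch \cite{woj} and Wojtowytsch and E \cite{we}. For constant rates, the
imbalance is the conserved quantity of \cite{dhl,kunin1}. Neurons that leave the
origin one after another are familiar from small initialization
\cite{jacot,kunin2}, and a slow first layer is used in \cite{mb}. The condition in
Case 2 is the weak quasi-convexity of \cite{hmr}. What we add is the reserve of
neurons at all small scales, its protection by a decreasing $\xi_3$, and the count
over windows that replaces convergence of the residual.

Compared with \cite[Theorem 8]{pn}, we drop the convergence mode assumption, the
condition on the initial risk and the boundedness of the loss derivative, and we
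gain a rate. We require Assumptions \ref{as:init} and \ref{as:sched}, a centered
$\rho^2$ and $\varphi_2(0)=0$. Our Case 1 asks for convexity after composition with
$\varphi_3$, and our Case 2 is a quantitative, narrower form of theirs. The main
restriction is the decay of $\xi_1$, under which each first-layer neuron travels a
bounded distance. We do not prove convergence for a constant $\xi_1>0$, or for a
conventional $\rho^3$ such as the uniform law on an interval.

\begin{thebibliography}{99}
\bibitem{cvb} Z. Chen, E. Vanden-Eijnden and J. Bruna. A functional-space mean-field
theory of partially-trained three-layer neural networks. \emph{JMLR} 27, 2026.
arXiv:2210.16286.
\bibitem{cb} L. Chizat and F. Bach. On the global convergence of gradient descent for
over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{dhl} S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep
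homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{hmr} M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical
systems. \emph{JMLR} 19, 2018.
\bibitem{jacot} A. Jacot, F. Ged, B. \c{S}im\c{s}ek, C. Hongler and F. Gabriel.
Saddle-to-saddle dynamics in deep linear networks: small initialization training,
symmetry, and sparsity. arXiv:2106.15933, 2021.
\bibitem{kunin1} D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced
initializations promote rapid feature learning. arXiv:2406.06158, 2024.
\bibitem{kunin2} D. Kunin et al. Alternating gradient flows: a theory of feature
learning in two-layer neural networks. arXiv:2506.06489, 2025.
\bibitem{mb} P. Marion and R. Berthier. Leveraging the two-timescale regime to
demonstrate convergence of neural networks. \emph{NeurIPS}, 2023.
\bibitem{mei} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape
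of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{np} P.-M. Nguyen and H. T. Pham. A rigorous framework for the mean field limit
of multilayer neural networks. arXiv:2001.11443.
\bibitem{ppp} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient
flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{pn} H. T. Pham and P.-M. Nguyen. Global convergence of three-layer neural
networks in the mean field regime. \emph{ICLR}, 2021. arXiv:2105.05228.
\bibitem{rve} G. Rotskoff and E. Vanden-Eijnden. Trainability and accuracy of artificial
neural networks: an interacting particle system approach.
\emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{ss} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks:
a law of large numbers. \emph{SIAM J. Appl. Math.} 80, 2020.
\bibitem{woj} S. Wojtowytsch. On the convergence of gradient descent training for
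two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.
\bibitem{we} S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of
dimensionality? A mean field training perspective.
\emph{IEEE Trans. Artif. Intell.} 1, 2020.
\bibitem{wkm} D. Wu, V. Kungurtsev and M. Mondelli. Mean-field analysis for heavy ball
methods: dropout-stability, connectivity, and global convergence.
arXiv:2210.06819, 2022.
\end{thebibliography}

\appendix

\section{Notational preliminaries}

The norms $\|\cdot\|$ are those of $L^2(\rho^1)$, $L^2(\rho^1\otimes\rho^3)$ or
$L^2(\rho^3)$, according to the variables of the function. A dot is a time
derivative. We set
\[
D(t)=-\dot R(t),\qquad S(t)=1+\int_0^t\sqrt{D(s)}\,ds,\qquad\Theta(t)=S(t)^2.
\]
For $\theta=(a,v)\in\R\times L^2(\rho^1)$, we write
\[
|\theta|^2=a^2+\|v\|^2,\qquad I_t(\theta)=\frac{a^2}{\xi_3(t)}-\|v\|^2.
\]

\section{Existence, uniqueness and a priori estimates}

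\begin{proof}[Proof of Theorem \ref{thm:existence}]
A non-negative function with a $K_0$-Lipschitz derivative satisfies
$|\partial_2\ell|^2\le2K_0\ell$. In particular $\E|\partial_2\ell(Y,0)|\le K$. View
\eqref{eq:mf} as an ODE for $(w_1-u,w_2,w_3)$ in the Banach space of bounded
continuous functions. Its right side is continuous in time and Lipschitz on bounded
sets, so there is a unique maximal solution. The chain rule gives
\begin{equation}\label{eq:energy}
D(t)=\sum_{i=1}^3\frac{\|\dot w_i(t)\|^2}{\xi_i(t)},
\end{equation}
where a term with $\xi_i(t)=0$ is read as zero. Since $f_0=0$, it follows that
\begin{equation}\label{eq:basic}
R(t)\le K_0,\qquad\int_0^tD\le K_0,\qquad\E[r_t^2]\le K.
\end{equation}
Now \eqref{eq:mf} yields in turn the uniform bounds $|w_3|\le K(1+t)$,
$|w_2|\le K(1+t)^2$ and $|w_1-u|\le K(1+t)^4$. Hence the solution is global.
\end{proof}

\begin{lem}\label{lem:apriori}
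Under Assumptions \ref{as:reg} and \ref{as:sched}:
\begin{enumerate}
\item[(a)] $\|w_2(t)\|+\|w_3(t)\|\le KS(t)$ and $S(t)\le K\sqrt{1+t}$;
\item[(b)] $\sup_{|x|\le K_0}|\dot f_t(x)|+|\E[r_tf_t(X)]|\le K\dot\Theta(t)$;
\item[(c)] $\sum_{k\ge0}2^{-k}\,\Theta(2^{k+1})\le K$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:energy}, $\|\dot w_i\|\le\sqrt{\xi_iD}$. Integrate this, then use
\eqref{eq:basic} and the Cauchy--Schwarz inequality.

(b) Since $\xi_1$ is Lipschitz, it is at least $\xi_1(t)/2$ on
$[t,t+\xi_1(t)/(2K_0)]$. Assumption \ref{as:sched} then gives
$(1+t)^2\xi_1(t)^2\le4K_0^2$, and so $S\sqrt{\xi_1}\le K$. Differentiating $f_t$,
\[
|\dot f_t(x)|\le K\big(\|\dot w_3\|+\|w_3\|\|\dot w_2\|+\|w_3\|\|w_2\|\|\dot w_1\|\big)
\le KS\sqrt D\,\big(1+S\sqrt{\xi_1}\big)\le KS\sqrt D.
\]
Also $\E[r_tf_t(X)]=-\ip{w_3}{\dot w_3}/\xi_3$, which is at most $KS\sqrt D$ in
absolute value. Finally $\dot\Theta=2S\sqrt D$.

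(c) Hardy's inequality gives $\int_0^\infty t^{-2}(S-1)^2dt\le4\int_0^\infty D\le K$,
so $\int_1^\infty t^{-2}\Theta\,dt\le K$. As $\Theta$ is non-decreasing, the integral
over $[2^{k+1},2^{k+2}]$ is at least $2^{-k-2}\Theta(2^{k+1})$.
\end{proof}

\section{Escape from saturation: proofs for Section \ref{sec:stationarity}}

Assumptions \ref{as:reg}--\ref{as:sched} are in force. Let
$\psi_t(x)=\varphi_1(\ip{w_1(t,\cdot)}x)\in L^2(\rho^1)$, and define
\[
Q_t(v)=-\E\big[r_t\,\varphi_2(\ip v{\psi_t(X)})\big],\qquad v\in L^2(\rho^1).
\]
The neuron with label $\alpha$ is
$\theta_t=(a_t,v_t)=(w_3(t,\alpha),w_2(t,\cdot,\alpha))$. It solves
\begin{equation}\label{eq:neuron}
\dot a=\xi_3\,Q_t(v),\qquad\dot v=a\,\nabla Q_t(v),\qquad\theta_0=(\alpha,0).
\end{equation}
We have $Q_t(0)=0$ and $\nabla Q_t(0)=g_t$. By \eqref{eq:basic},
$|Q_t|+\|\nabla Q_t\|\le K$, and $\nabla Q_t$ is $\Lambda$-Lipschitz for a constant
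$\Lambda\ge1$ depending only on $K_0$. For $s\le t$, Lemma \ref{lem:apriori}(b) gives
$|r_t-r_s|\le K(\Theta(t)-\Theta(s))$, and we also have
$\|\psi_t(X)-\psi_s(X)\|\le K\int_s^t\|\dot w_1\|$. Therefore
\begin{equation}\label{eq:Qtime}
|Q_t(v)-Q_s(v)|+\|\nabla Q_t(v)-\nabla Q_s(v)\|
\le K\big(\Theta(t)-\Theta(s)\big)+K(1+\|v\|)\int_s^t\|\dot w_1\|.
\end{equation}

\subsection{The reserve of small neurons}

\begin{lem}\label{lem:reserve}
There are constants $n\ge1$ and $T_0$, depending only on $K_0$, with the following
property. Let $T\ge T_0$, $t_0\in[T,2T]$ and $\varrho=T^{-n}$. Then there is a Borel
set $E$ of labels with $\rho^3(E)\ge1/(KT\log T)$ such that, for all $\alpha\in E$,
\[
|\theta_{t_0}|\le\varrho,\qquad I_{t_0}(\theta_{t_0})\ge T^2\varrho^3.
\]
\end{lem}

\begin{proof}
All times lie in $[0,2T]$, and $T$ is sufficiently large.

\paragraph*{Step 1: The linearized flow.}
Let $U(t,s)$ be the solution operator of the linear system
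$\dot a=\xi_3\ip{g_t}v$, $\dot v=ag_t$. Along its solutions,
\begin{equation}\label{eq:imbalance}
\frac d{dt}I_t=-\frac{\xi_3'}{\xi_3^2}\,a^2\ge0.
\end{equation}
Consider the cone $\mathcal C_t=\{(a,v):a\ge\sqrt{\xi_3(t)}\,\|v\|\}$. A solution
that starts in its interior keeps $I_t>0$, so $a$ cannot vanish. By continuity,
$U(t,s)\mathcal C_s\subset\mathcal C_t$ for $s\le t$.

Let $\chi_t=(A_t,V_t)=U(t,0)(1,0)$ and $M_t=\max_{s\le t}A_s$. Then
$I_t(\chi_t)\ge1/K_0$, $A_t>0$ and $\|V_t\|\le KA_t$. Hence $|\dot A_t|\le KA_t$ and
$1\le M_t\le e^{Kt}$. We claim that
\[
I_t(\chi_t)\ge T^{-K_0}M_t^2/K.
\]
For $t\le K_0+1$, this holds because $M_t\le K$. For larger $t$, choose a unit
interval in $[K_0,t]$ within distance $K_0$ of a time at which $M_t$ is attained.
On this interval $A\ge M_t/K$ and $-\xi_3'\ge(2T)^{-K_0}$. Integrating
\eqref{eq:imbalance} over it proves the claim.

The function $a-\sqrt{\xi_3}\|v\|$ is $K$-Lipschitz, and its value at $\chi_t$ is at
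least $\xi_3I_t(\chi_t)/(2A_t)$. With $b=K_0+1$, we conclude that
\begin{equation}\label{eq:depth}
I_t(\chi_t)\ge T^{-b}M_t^2,\qquad
\chi_t+y\in\mathcal C_t\quad\text{whenever }|y|\le T^{-b}A_t.
\end{equation}

\paragraph*{Step 2: The norm of the solution operator.}
Let $s\le t$ and $|y|\le T^{-b}A_s$. By \eqref{eq:depth}, both vectors
$\chi_t\pm U(t,s)y$ lie in $\mathcal C_t$. Their first coordinates are non-negative
and sum to $2A_t$, so both have norm at most $KA_t$. Thus $|U(t,s)y|\le KA_t$, that is,
\begin{equation}\label{eq:propagator}
\|U(t,s)\|_{\rm op}\le KT^bA_t/A_s.
\end{equation}

\paragraph*{Step 3: The nonlinear flow.}
Put $n=2b+7$, $M=M_{t_0}$ and
\[
E=\{\alpha:\ T^{-n-2}<|\alpha|M\le T^{-n-1}\}.
\]
The right side of \eqref{eq:neuron} differs from its linearization by at most
$K|\theta|^2$. Let $\alpha\in E$ and $t\le t_0$, and suppose that
$|\theta_s-\alpha\chi_s|\le|\alpha|A_s$ for all $s\le t$. Duhamel's formula and
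\eqref{eq:propagator} give
\[
|\theta_t-\alpha\chi_t|\le KT^b\int_0^t\frac{A_t}{A_s}\,\alpha^2A_s^2\,ds
\le KT^{b+1}|\alpha|M\cdot|\alpha|A_t\le T^{-b-1}|\alpha|A_t.
\]
By continuity, this bound holds on all of $[0,t_0]$. Hence
$|\theta_{t_0}|\le K|\alpha|M\le\varrho$. Since $I_{t_0}$ is a bounded quadratic
form, \eqref{eq:depth} also gives
\[
I_{t_0}(\theta_{t_0})\ge\alpha^2M^2\big(T^{-b}-KT^{-b-1}\big)
\ge\tfrac12T^{-b-4}\varrho^2\ge T^2\varrho^3.
\]

\paragraph*{Step 4: The mass of $E$.}
We have $\alpha\in E$ exactly when $\log(1/|\alpha|)\in[s_0,s_0+\log T)$, where
$s_0=\log M+(n+1)\log T$. This interval lies in $[K_0,KT]$ and contains
$\lfloor\log T\rfloor$ disjoint half-open unit intervals. By Assumption
\ref{as:init}, each of them carries mass at least $1/(KT\log^2T)$.
\end{proof}

\subsection{Decrease of the risk in one window}

\begin{lem}\label{lem:window}
There are constants $K_1,K_2\ge1$ and $T_1$, depending only on $K_0$, with the
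following property. Let $T\ge T_1$, $1/\log T\le\kappa\le1$,
$\lambda=K_1\kappa^{-1}\log T$ and $J=[t_0,t_0+2\lambda]\subset[T,2T]$. Suppose that
$\Gamma\ge2\kappa$ on $J$ and that
\begin{equation}\label{eq:quiet}
\Theta(t_0+2\lambda)-\Theta(t_0)\le\kappa^2/K_2.
\end{equation}
Then $\int_JD\ge\kappa^4\lambda/(KT\log T)$.
\end{lem}

\begin{proof}
In this proof, the constants $K$ do not depend on the choice of $K_1$ and $K_2$.
The constant $T_1$ is chosen last. Take $E$ and $\varrho$ from Lemma
\ref{lem:reserve}, and fix $\alpha\in E$. Then $a_{t_0}\ne0$. Replacing $(a,v,Q_t)$ by
$(-a,-v,-Q_t(-\,\cdot))$ preserves \eqref{eq:neuron}, $g_t$ and all our bounds on
$Q_t$. So we may assume $a_{t_0}>0$. Put $\delta=\kappa/(20\Lambda)$.

\paragraph*{Step 1: The potential is nearly constant in time.}
By \eqref{eq:neuron}, $|a_t|\le K\lambda$ and $\|v_t\|\le K\lambda^2$ on $J$. For
$s\le t$ in $J$, let
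\[
\omega(s,t)=K\big(\Theta(t)-\Theta(s)\big)+K\lambda^2\int_s^t\|\dot w_1\|.
\]
With $K$ large enough, $\omega(s,t)$ bounds the right side of \eqref{eq:Qtime} at
$v=0$ and at every point of the path $(v_{t'})_{t'\in J}$. By Lemma
\ref{lem:apriori}(b), it also bounds $\int_s^t|\E[r_{t'}f_{t'}(X)]|\,dt'$. Next,
\[
\int_J\|\dot w_1\|\le\Big(\int_T^\infty\xi_1\Big)^{1/2}\Big(\int_JD\Big)^{1/2}\le\frac KT.
\]
Recall that $\lambda\le K_1\log^2T$ and $\kappa\ge1/\log T$. Choosing $K_2$ and then
$T_1$ large, we obtain
\begin{equation}\label{eq:omega}
\omega(t_0,t_0+2\lambda)\le\kappa\delta/6\le\kappa/120.
\end{equation}
Since $J$ has length at least $1$, some $t\in J$ has $|\E[r_tf_t(X)]|\le\kappa/120$,
and hence $\|g_t\|\ge2\kappa-\kappa/120$. Write $g=g_{t_0}$ and $\gamma=\|g\|$. By
\eqref{eq:omega}, $\gamma\ge\kappa$, and
\begin{equation}\label{eq:grad}
\|\nabla Q_t(v)-g\|\le\Lambda\delta+\kappa/120\le\gamma/10
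\qquad\text{for }t\in J,\ \|v\|\le\delta.
\end{equation}
Let $\beta_t=\int_{t_0}^ta_s\,ds$. As long as $a>0$ and $\|v\|\le\delta$, equations
\eqref{eq:neuron} and \eqref{eq:grad} give
\begin{equation}\label{eq:line}
\|v_t-\beta_tg\|\le\varrho+\gamma\beta_t/10.
\end{equation}

\paragraph*{Step 2: Alignment.}
Consider the maximal interval in $J$, starting at $t_0$, on which $a>0$,
$\|v\|<\delta$ and $\gamma\beta<10\varrho$. On it, \eqref{eq:line} gives
$\|v\|\le12\varrho\le\delta/2$. Moreover
\[
\frac d{dt}I_t(\theta_t)\ge2a\big(Q_t(v)-\ip{\nabla Q_t(v)}v\big)\ge-\Lambda a\|v\|^2,
\]
so $I_t(\theta_t)\ge T^2\varrho^3-K\varrho^3/\kappa\ge\varrho^4$. Therefore
$a\ge(\|v\|^2+\varrho^4)^{1/2}/K$. In particular, neither of the first two
conditions can end the interval. The coordinate $y=\ip vg/\gamma$ satisfies
\[
\dot y\ge\tfrac9{10}\gamma a\ge\frac\kappa K\sqrt{y^2+\varrho^4}.
\]
Thus $\operatorname{arsinh}(y/\varrho^2)$ increases at rate at least $\kappa/K$. Its
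absolute value is at most $\operatorname{arsinh}(12/\varrho)\le K\log T$. For $K_1$
large, the interval therefore ends at a time $t_1\le t_0+K\kappa^{-1}\log T$ with
$\gamma\beta_{t_1}=10\varrho$.

\paragraph*{Step 3: Exponential growth.}
After $t_1$, as long as $a>0$ and $\|v\|\le\delta$, \eqref{eq:line} gives
$\|v-\beta g\|\le\gamma\beta/5$. We have $Q_t(v)=\ip{\bar g}v$, where
$\bar g=\int_0^1\nabla Q_t(sv)\,ds$ is within $\gamma/10$ of $g$. Consequently
\begin{equation}\label{eq:Qlower}
\tfrac45\gamma\beta\le\|v\|\le\tfrac65\gamma\beta,\qquad
Q_t(v)\ge\big(\tfrac45-\tfrac1{10}\cdot\tfrac65\big)\gamma^2\beta\ge\tfrac12\gamma^2\beta.
\end{equation}
So $a$ increases, and $\ddot\beta=\xi_3Q_t(v)\ge\kappa^2\beta/(2K_0)$. Since
$\dot\beta_{t_1}>0$, it follows that
\[
\|v_t\|\ge8\varrho\cosh\big(\kappa(t-t_1)/\sqrt{2K_0}\big).
\]
Hence $\|v\|$ reaches $\delta$ after a further time of at most $K\kappa^{-1}\log T$.
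We fix $K_1$ so large that this happens at a time $t_2\le t_0+\lambda$. By
\eqref{eq:Qlower}, $Q_{t_2}(v_{t_2})\ge\frac5{12}\gamma\delta\ge\kappa\delta/3$.

\paragraph*{Step 4: Linear growth.}
We no longer need $v$ to be small. The function $t\mapsto Q_t(v_t)$ is locally
Lipschitz. For $t\in[t_2,t_0+2\lambda]$, as long as $a>0$, the chain rule together
with \eqref{eq:Qtime} and \eqref{eq:omega} gives
\[
Q_t(v_t)\ge Q_{t_2}(v_{t_2})+\int_{t_2}^ta_s\|\nabla Q_s(v_s)\|^2ds-\omega(t_2,t)
\ge\kappa\delta/6.
\]
So $a$ keeps increasing, and the bound holds until the end of $J$.

We have shown that $|\dot w_3(t,\alpha)|\ge\kappa^2/K$ for all $\alpha\in E$ and
$t\in[t_0+\lambda,t_0+2\lambda]$. By \eqref{eq:energy},
$\int_JD\ge\lambda\,\rho^3(E)\,\kappa^4/K$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stationarity}}

\begin{proof}
Let $\kappa=\min\{1,\frac12\min_{s\le t}\Gamma(s)\}$. Since $\Gamma(0)\le K$, it suffices
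to prove $\kappa\le K(\log\log t)^{-1/4}$, and we may assume that $t$ is large. Put
$k_1=\lfloor\log_2t\rfloor-1$ and $k_0=\lceil\sqrt{k_1}\rceil$. If
$\kappa<1/\log2^{k_0}$, then $\kappa\le K(\log t)^{-1/2}$ and we are done.

Otherwise, Lemma \ref{lem:window} applies with $T=2^k$ for each $k_0\le k\le k_1$.
The interval $[T,2T]\subset[0,t]$ contains at least $T/(4\lambda)$ non-overlapping
windows of length $2\lambda$. If at least half of them satisfy \eqref{eq:quiet}, then
\[
\int_T^{2T}D\ge\frac T{8\lambda}\cdot\frac{\kappa^4\lambda}{KT\log T}
\ge\frac{\kappa^4}{K\log T}.
\]
If at least half of them violate it, then
\[
\frac{\Theta(2T)}T\ge\frac1{8\lambda}\cdot\frac{\kappa^2}{K_2}\ge\frac{\kappa^4}{K\log T}.
\]
We sum over $k$ and use \eqref{eq:basic} and Lemma \ref{lem:apriori}(c):
\[
\frac{\kappa^4}K\sum_{k=k_0}^{k_1}\frac1k
\le\int_0^\infty D+\sum_{k\ge0}2^{-k}\Theta(2^{k+1})\le K.
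\]
The harmonic sum is at least $\log(k_1/k_0)\ge(\log\log t)/K$.
\end{proof}

\section{Global convergence: proofs for Section \ref{sec:global}}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{lem}\label{lem:first}
Under Assumptions \ref{as:reg} and \ref{as:sched}, for every $t\ge0$, the map
$w_1(t,\cdot):\R^d\to\R^d$ is $K$-Lipschitz and surjective, and
$\sup_u|w_1(t,u)-u|\le K$.
\end{lem}

\begin{proof}
Let $G_t(w)=\E[\Delta_t(\cdot)\,\varphi_1(\ip wX)]\in L^2(\rho^3)$. The norms of $G_t$
and $\nabla G_t$, and the Lipschitz constant of $\nabla G_t$, are at most
$K\|w_3(t)\|\le K\sqrt{1+t}$. With $b_t(u)=w_2(t,u,\cdot)$, the MF ODEs read
\[
\dot b_t(u)=-G_t(w_1(t,u)),\qquad
\dot w_1(t,u)=-\xi_1(t)\,\ip{b_t(u)}{\nabla G_t(w_1(t,u))}.
\]
Thus $\|b_t(u)\|\le K(1+t)^{3/2}$ and $|\dot w_1(t,u)|\le K(1+t)^2\xi_1(t)$.
Integrating bounds the displacement.

Fix $u,u'$ and let $Z(t)=\max_{s\le t}|w_1(s,u)-w_1(s,u')|$. Then
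$\|b_t(u)-b_t(u')\|\le K(1+t)^{3/2}Z(t)$, and so
\[
Z(t)\le|u-u'|+K\int_0^t(1+s)^2\xi_1(s)Z(s)\,ds.
\]
Gronwall's lemma gives the Lipschitz bound. Finally, for given $u$, the continuous
map $u'\mapsto u+u'-w_1(t,u')$ sends a closed ball of radius $K$ around $u$ into
itself. By Brouwer's theorem it has a fixed point $u'$, and $w_1(t,u')=u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By Theorem \ref{thm:stationarity}, there is $s\le t$ with
$\Gamma(s)\le K(\log\log t)^{-1/4}$. The function $p(u)=\E[r_s\varphi_1(\ip uX)]$ is
$K$-Lipschitz, and $g_s=-\varphi_2'(0)\,p(w_1(s,\cdot))$.

Let $|u|\le B$ and $\zeta>0$. Lemma \ref{lem:first} provides $u'$ with $|u'|\le B+K$
and $w_1(s,u')=u$. It also shows that $|p(w_1(s,\cdot))|\ge|p(u)|-K\zeta$ on the ball
of radius $\zeta$ around $u'$. This ball has mass at least $m(B+K,\zeta)$, so
\[
|p(u)|\le K\zeta+K\|g_s\|\big/\sqrt{m(B+K,\zeta)}.
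\]
For $h\in\mathcal F_B$ with measure $\nu$, we have $\E[r_sh(X)]=\int p\,d\nu$. Hence
\begin{equation}\label{eq:gap}
\big|\E[r_s(f_s(X)-h(X))]\big|
\le KB\Big(\zeta+\Gamma(s)\big/\sqrt{m(B+K,\zeta)}\Big).
\end{equation}
In Case 1, convexity gives
\[
R(t)\le R(s)\le\mathcal R[h]+\E[r_s(f_s(X)-h(X))].
\]
In Case 2, the hypothesis and \eqref{eq:basic} give
\[
R(t)\le R(s)\le K_0\,\E[r_s(f_s(X)-h(X))]+K\|h-f^*\|_{L^2(\mathcal P_X)}.
\]
Together with \eqref{eq:gap}, these prove the two finite-time bounds.

Now let $t\to\infty$ and then $B\to\infty$. By Assumption \ref{as:univ},
$\bigcup_B\mathcal F_B$ is dense in $L^2(\mathcal P_X)$. This settles Case 2. In Case 1,
$\mathcal R$ is continuous on $L^2(\mathcal P_X)$, because
$|\partial_2\ell(Y,z)|\le|r_0|+K_0|z|$ and $\E[r_0^2]\le K$. So
$\lim_tR(t)\le\mathcal R[h]$ for every bounded measurable $h$. For a measurable $h$
with $\mathcal R[h]<\infty$, the truncations $h_j=h\mathbf 1_{\{|h|\le j\}}$ satisfy
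$\ell(Y,h_j(X))\le\ell(Y,h(X))+\ell(Y,0)$. Dominated convergence gives
$\mathcal R[h_j]\to\mathcal R[h]$. Thus $\lim_tR(t)\le\mathcal R^*$, and the reverse
inequality holds by definition.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sgd}}\label{app:sgd}

\begin{proof}
We first identify \eqref{eq:mf} with the MF limit of \cite{pn}, following the
reduction in \cite[Appendix D]{pn}. In that framework, neurons carry independent
labels $C_1$ and $C_2$. The functions $w_1^0(C_1)$, $w_2^0(C_1,C_2)$ and $w_3^0(C_2)$,
evaluated at i.i.d.\ labels, reproduce the i.i.d.\ initialization.

Let $F$ be bounded and measurable, and let $C_1'$ be an independent copy of $C_1$.
The second moment of $\E_{C_1}[w_2^0(C_1,C_2)F(w_1^0(C_1))]$ is
\[
\E_{C_1,C_1',C_2}\big[w_2^0(C_1,C_2)\,w_2^0(C_1',C_2)\,F(w_1^0(C_1))\,F(w_1^0(C_1'))\big]=0,
\]
because the four factors are independent and $\rho^2$ is centered. In the same way,
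$\E_{C_2}[w_2^0(C_1,C_2)F(w_3^0(C_2))]=0$ almost surely. Now substitute
\[
w_1(t,w_1^0(c_1)),\qquad w_2^0(c_1,c_2)+w_2(t,w_1^0(c_1),w_3^0(c_2)),\qquad
w_3(t,w_3^0(c_2))
\]
into the MF ODEs of \cite{pn}. The function $w_2^0$ enters only through averages of
these two types. By continuity, they vanish for all $(t,x)$ outside one null set.
What remains is \eqref{eq:mf}. By uniqueness \cite[Theorem 1]{pn}, the MF limit of
\cite{pn} has risk $R(t)$.

Under the stated regularity conditions, \cite[Corollary 4]{pn} says the following.
Let $n_{\min}$ and $n_{\max}$ be the smaller and the larger width, and let
$\epsilon\le1$, $T\in\epsilon\mathbb N$ and $\delta>0$. With probability at least
$1-3\delta$, for all $t\le T$, the risk of the network at iteration
$\lfloor t/\epsilon\rfloor$ differs from $R(t)$ by at most
\[
e^{C(1+T^C)}\big(n_{\min}^{-1/2}+\sqrt\epsilon\big)
\log^{1/2}\big(3(T+1)n_{\max}^2/\delta+e\big),
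\]
where $C$ depends only on the regularity constants. For bounded $T$ and fixed
$\delta$, this tends to zero when we let $\epsilon\to0$ and then $n_1,n_2\to\infty$
with $\log n_{\max}=o(n_{\min})$. This is the order in which the inner limit is
taken; a joint limit is also allowed if $\epsilon\log n_{\max}\to0$. The inner limit
is therefore $R(t)$, and Theorem \ref{thm:global} applies.
\end{proof}

\section{Failure without small output weights: Remark \ref{rem:necessary}}\label{app:example}

\begin{prop}
Let $d=1$, $\varphi_1=\varphi_2=\tanh$ and $\varphi_3(z)=z$. Let $\rho^1$ be standard
Gaussian and $\rho^3$ uniform on $\{-1,1\}$. Take $\xi_1=0$, $\xi_2=1$ and any
Lipschitz $\xi_3$ with values in $[1,2]$. Let $\ell$ be the Huber loss, so that
$\partial_2\ell(y,z)=\operatorname{clip}(z-y)$, where $\operatorname{clip}$ is the
projection onto $[-1,1]$. There are $p\in(0,1)$ and $N>2$ such that, if
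$(X,Y)=(1,N)$ with probability $1-p$ and $(X,Y)=(2,-2)$ with probability $p$, then
$\inf_tR(t)>0=\mathcal R^*$.
\end{prop}

Assumption \ref{as:univ} holds here, because $\tanh(2u)/\tanh(u)$ is not constant.

\begin{proof}
By symmetry and uniqueness, the neuron with label $-1$ is the negative of the neuron
with label $1$. So $f_t(i)=a\tanh h_i$ for $i=1,2$, where $a=w_3(t,1)$ and
$h_i=H_2(t,i,1)$. Put $k_{ij}=\int\tanh(iu)\tanh(ju)\,\rho^1(du)$, so that
$0<k_{11}<k_{12}<k_{22}$. Choose
\[
C=2\max\Big\{\frac{k_{12}}{k_{11}},\frac{k_{22}-k_{12}}{k_{12}-k_{11}}\Big\},\qquad
\frac{1-p}p=2C,
\]
and write $\vartheta=2C\operatorname{clip}(N-f_t(1))$ and $\sigma_i=\cosh^{-2}h_i$. Below,
$c$ and $c'$ are positive constants independent of $N$. While $f_t(2)>-1$,
\[
\dot a=\xi_3\,p\,(\vartheta\tanh h_1-\tanh h_2),\qquad
\dot h_i=p\,a\,(k_{i1}\vartheta\sigma_1-k_{i2}\sigma_2).
\]
Let $[0,\tau)$ be the maximal interval on which $a>0$, $f_t(2)>-1$ and
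$\vartheta\sigma_1>C\sigma_2$. These conditions hold at $t=0$. On $[0,\tau)$, the choice
of $C$ gives
\[
\dot h_1\ge\tfrac12k_{11}\,p\,a\,\vartheta\sigma_1>0,\qquad
(1+c)\dot h_1\le\dot h_2\le C\dot h_1.
\]
Hence $0\le(1+c)h_1\le h_2\le Ch_1$, and $\tanh h_2\le C\tanh h_1$ by concavity.
Whenever $a\le N-1$, we have $\vartheta=2C$ and so $\dot a\ge0$. It follows that $a\ge1$
and $f_t(2)\ge0$ on $[0,\tau)$. To prove $\tau=\infty$, it remains to show that
$\vartheta\sigma_1\ge2C\sigma_2$ there.

This is clear until the first time $t_1$ at which $a=N-1$. Suppose that $t_1<\tau$.
Since $\dot a\le2$, we have $\int_0^{t_1}a\ge((N-1)^2-1)/4$. Since
$\sigma_1\ge e^{-2h_1}$, the lower bound on $\dot h_1$ yields $e^{2h_1}\ge c'N^2$ at
$t_1$ for large $N$, and hence on $[t_1,\tau)$. On this interval
$1/\tanh h_1\le1+O(N^{-2})$. Moreover $\dot a\le0$ whenever $\vartheta\le1$, that is,
whenever $a\tanh h_1\ge N-1/(2C)$. For large $N$, therefore,
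\[
f_t(1)\le a\le N-\frac1{2C}+O(N^{-1})\le N-\frac1{4C},
\]
which gives $\vartheta\ge1/2$. Also $\sigma_2/\sigma_1\le4e^{-2ch_1}\le1/(4C)$ for large
$N$. Thus $\vartheta\sigma_1\ge2C\sigma_2$, and $\tau=\infty$. So $f_t(2)\ge0$ for all $t$,
and $R(t)\ge p\,\ell(-2,0)>0$.
\end{proof}

\end{document}
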